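# CONSTANT-COEFFICIENT MULTI-STEP INERTIA OF INFINITE DEPTH: SHARP CRITERIA FOR STRONG CONVERGENCE AND ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-step inertial algorithms whose coefficients do not depend on the iteration index but may reach back over the whole history. Suppose first that the inertial point is a convex combination of past iterates. We prove that the inertial gradient algorithm converges strongly for all consistent mixed split feasibility problems and all admissible step sizes, self-adaptive and constant ones included, if and only if the inertial coefficients are not summable. No viscosity term is used. Next, for nonexpansive mappings with a fixed point, we prove that a positive nonincreasing sequence $\{a_n\}$ bounds the worst-case residual of some constant-coefficient scheme, up to a constant, if and only if $\sum_n 1/(n^2a_n)<\infty$. Every such rate is attained in all normed spaces, and together with strong convergence in Hilbert spaces. No constant-coefficient scheme of finite depth improves on $n^{-1/2}$. As an application, given a bound on the operator norm, we obtain a strongly convergent algorithm for the mixed split feasibility problem with infeasibility $O(\log n\,(\log\log n)^2/n)$.

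**Keywords.** Multi-step inertial algorithm; Split feasibility problem; Strong convergence; Rate of convergence.

**2020 MSC.** 47H09, 47J26, 65K15, 90C25.

## 1. Introduction

The split feasibility problem asks for a point of a closed convex set whose image under a linear operator lies in a second closed convex set. It originates in the work of Censor and Elfving [7], and its standard solver is Byrne's CQ algorithm [6]. Reich et al. [25] allowed several output sets and a coupling equation. Their mixed split feasibility problem (MSFP) is to find a point of

$$\Omega=\Big\{x\in C:\ A_ix\in Q_i\ (i=1,\dots,m),\ \sum_{i=1}^mB_iA_ix=b\Big\}.$$

We work under the following assumptions.

(A.1) $\mathscr H,\mathscr H_i,\mathscr K$ are real Hilbert spaces, and $C\subset\mathscr H$ and $Q_i\subset\mathscr H_i$ are closed and convex.

(A.2) $A_i:\mathscr H\to\mathscr H_i$ and $B_i:\mathscr H_i\to\mathscr K$ are bounded linear operators, and $b\in\mathscr K$.

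(A.3) $\Omega\neq\emptyset$.

Put $Mx=(x,A_1x,\dots,A_mx,\sum_iB_iA_ix)$ and $K=C\times Q_1\times\dots\times Q_m\times\{b\}$. Then $\Omega$ is the zero set of

$$F(x)=\tfrac12\operatorname{dist}(Mx,K)^2,\qquad\text{and}\qquad\nabla F=M^*(I-P_K)M.$$

Building on the multi-step inertia of Liang [21] (see also [13]), Gong, Zhan, Wen, Wang and Duan [17] studied

$$y_n=x_n+\sum_{i=0}^{q-1}\Delta_{i,n}(x_{n-i}-x_{n-i-1}),\qquad x_{n+1}=y_n-\rho_n\frac{D_n}{E_n}\nabla F(y_n).\tag{1.1}$$

Here $D_n=2F(y_n)$, $E_n=\|\nabla F(y_n)\|^2$, and the $\rho_n$ lie in a compact subinterval of $(0,2)$. They cut the coefficients off so that $\sum_n\|y_n-x_n\|<\infty$. They proved weak convergence, and strong convergence after adding a viscosity term. Their theorems give no rate and read the same for every depth $q$. This raises a basic question: what can the depth of the inertia achieve by itself?

To isolate the depth, we remove the cut-off, the viscosity term and the dependence of the coefficients on $n$, and we allow $q=\infty$. With $x_n=x_0$ for $n<0$, we consider

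$$y_n=x_n+\sum_{i\ge0}\Delta_i(x_{n-i}-x_{n-i-1}),\qquad x_{n+1}=Ty_n.\tag{1.2}$$

A *delay law* is a probability vector $p=(p_i)_{i\ge0}$. Write $t_n=\sum_{i\ge n}p_i$. The choice $\Delta_i=-t_{i+1}$ turns the first formula of (1.2) into

$$y_n=\sum_{i=0}^{n-1}p_ix_{n-i}+t_nx_0.\tag{1.3}$$

The *mean delay* is $\sum_iip_i=\sum_{n\ge1}t_n=\sum_i|\Delta_i|$. We prove the following.

- Among the schemes (1.3), strong convergence is guaranteed exactly when the mean delay is infinite (Theorem 3.1). Sufficiency covers the self-adaptive step in (1.1). The counterexample for finite mean uses a constant step.
- Over nonexpansive mappings, a nonincreasing residual rate $a_n$ is attainable by (1.2), with arbitrary real coefficients, exactly when $\sum_n1/(n^2a_n)<\infty$. Every attainable rate is attained in all normed spaces by a law of infinite mean. Finite depth cannot improve on $n^{-1/2}$ (Theorems 3.2 and 3.3).
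- For the MSFP, a primal–dual version that uses a bound on $\|M\|$ converges strongly, with $F(x_{n+1})=O(a_n^2)$ for any such rate (Theorem 3.4).

Scheme (1.3) is a mean value iteration in the sense of Mann [24]. Combettes and Pennanen [10] and Combettes and Glaudin [9] give weak convergence theorems for such iterations. The Krasnosel'skiĭ–Mann iteration has residual $O(n^{-1/2})$ [11]. The optimal order $1/n$ is reached with coefficients that vary with $n$, by Halpern's iteration [12, 18, 22, 26] and by the method of Boţ and Nguyen [5]. Halpern's iteration also converges strongly in Hilbert spaces [27]. Our rates are slower than these by slightly more than a logarithm, and Theorem 3.3 shows that constant coefficients cannot avoid this loss.

For stationary methods with finite memory, acceleration was ruled out by Arjevani and Shamir [1] for smooth convex minimization and by Golowich, Pattathil and Daskalakis [16] for monotone games. The closest positive result we know is due to Yarotsky [28]. Using generating functions and sums of exponentials, he showed that stationary infinite memory accelerates gradient descent on quadratics with power-law spectra. In continuous time, the asymptotic effect of long memory goes back at least to Baillon and Clément [2]. To our knowledge, neither of the two criteria above was known, and no constant-coefficient scheme was known to improve on $n^{-1/2}$ for all nonexpansive mappings.

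## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. We use standard facts from [3] on projections and nonexpansive mappings, including the demiclosedness principle.

**Lemma 2.1.** *For $x\in\mathscr H$ and $z\in\Omega$, we have $\langle\nabla F(x),x-z\rangle\ge2F(x)$ and $\|\nabla F(x)\|^2\le2\|M\|^2F(x)$.*

*Proof.* Let $r=Mx-P_KMx$. Then $\nabla F(x)=M^*r$, $\|r\|^2=2F(x)$ and $\langle r,P_KMx-Mz\rangle\ge0$. Both inequalities follow. □

**Lemma 2.2** (renewal theorem, see [15, Chapter XIII]). *Let $p$ be a delay law of infinite mean. Put $u_0=1$ and $u_n=\sum_{i<n}p_iu_{n-1-i}$. Then $\sum_{k=0}^nu_{n-k}t_k=1$ for every $n$, and $u_n\to0$.*

The next lemma replaces the usual viscosity argument. Its way of avoiding asymptotic regularity is related to that of Maingé [23].

**Lemma 2.3.** *Let $S$ be a nonempty closed convex subset of a Hilbert space, and let $p$ have infinite mean. Suppose that $\{x_n\}$ and $\{y_n\}$ satisfy (1.3), and that there are $\delta_n\ge0$ such that*

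(a) *$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\delta_n$ for all $z\in S$ and $n\ge0$;*

(b) *if $y_{n_k}\rightharpoonup\bar y$ and $\delta_{n_k}\to0$, then $\bar y\in S$.*

*Then $x_n\to P_Sx_0$.*

*Proof.* Let $z=P_Sx_0$. By induction, all $x_n$ and $y_n$ lie within $\|x_0-z\|$ of $z$. Note that $t_n>0$ and $t_n\to0$. Put

$$\alpha_n=\|x_{n+1}-z\|^2,\qquad\beta_n=2\langle x_0-z,y_n-z\rangle,\qquad g_n=\beta_n-\delta_n/t_n.$$

Apply $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ with $u+v=y_n-z$ and $v=t_n(x_0-z)$. Convexity and (a) give $\alpha_n\le\sum_{i<n}p_i\alpha_{n-1-i}+t_ng_n$. By induction,

$$\alpha_n\le\sum_{k=0}^nu_{n-k}t_kg_k.\tag{2.1}$$

Suppose that $g_n\ge\varepsilon>0$ along a subsequence. Along it, $\beta_n\ge\varepsilon$ and $\delta_n\le t_n\sup_k\beta_k\to0$. By (b), it has a weak cluster point $\bar y\in S$ with $2\langle x_0-z,\bar y-z\rangle\ge\varepsilon$. This contradicts $z=P_Sx_0$. Hence $\limsup g_n\le0$, and (2.1) with Lemma 2.2 yields $\alpha_n\to0$. □

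**Lemma 2.4.** *Let $a_n>0$ be nonincreasing with $a_n\to0$, let $\varepsilon>0$, and put $n_k=\min\{n\ge1:a_n\le\varepsilon2^{-k}\}$. Then $\sum_n1/(n^2a_n)<\infty$ if and only if $\sum_{k\ge0}2^k/n_k<\infty$.*

*Proof.* For large $n$, the number $1/a_n$ is comparable to $\sum_{k:\,n_k\le n}2^k$. Also $\sum_{n\ge n_k}n^{-2}$ is comparable to $1/n_k$. Exchange the order of summation. □

**Lemma 2.5.** *Let $f$ be holomorphic with $\operatorname{Re}f>0$ on the half-plane $\operatorname{Re}s>0$.*

(i) *Each of $|f|$ and $\operatorname{Re}f$ changes by a factor at most $\max\{\sigma/\sigma',\sigma'/\sigma\}$ between $\sigma+i\tau$ and $\sigma'+i\tau$. Each changes by a factor at most $(1+|\zeta|)^2$ between $\sigma+i\tau$ and $\sigma+i(\tau+\sigma\zeta)$.*

(ii) *If $f$ is real on $(0,\infty)$ and bounded as $s\to+\infty$, then $f(s)=\int_{[0,\infty)}\frac{s}{s^2+r^2}\,d\mu(r)$ for a positive measure $\mu$ with $\int(1+r^2)^{-1}d\mu<\infty$.*

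Part (i) follows by integrating the Schwarz–Pick inequality $|f'(s)|\le\operatorname{Re}f(s)/\operatorname{Re}s$ along hyperbolic geodesics. Part (ii) is the symmetric form of the Nevanlinna representation [14].

## 3. Main Results

We begin with strong convergence. Step sizes $\gamma_n$ are called *admissible* if there are $\underline\gamma>0$ and $\bar\rho<2$ such that

$$\underline\gamma\le\gamma_n\le\bar\rho\,D_n/E_n\qquad\text{whenever }E_n\ne0.$$

By Lemma 2.1, $D_n/E_n\ge\|M\|^{-2}$. So the self-adaptive steps in (1.1) are admissible, as are constant steps in $(0,2/\|M\|^2)$.

---

**Algorithm 1**

**Step 1.** Choose a delay law $p$ and $x_0\in\mathscr H$. Set $n:=0$.

**Step 2.** Compute $y_n$ by (1.3). With an admissible step size $\gamma_n$, compute $x_{n+1}=y_n-\gamma_n\nabla F(y_n)$.

**Step 3.** Set $n\leftarrow n+1$ and return to Step 2.

---

**Theorem 3.1.** *For a delay law $p$, the following statements are equivalent.*

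(i) *The mean delay is infinite.*

(ii) *Algorithm 1 converges strongly for every MSFP satisfying (A.1)–(A.3), every $x_0$ and all admissible step sizes.*

(iii) *Scheme (1.2) with $\Delta_i=-t_{i+1}$ converges strongly for every $x_0$ and every firmly nonexpansive self-mapping $T$ of a Hilbert space with $\operatorname{Fix}T\ne\emptyset$.*

*In this case the limits are $P_\Omega x_0$ and $P_{\operatorname{Fix}T}x_0$, respectively.*

*Proof.* **Claim 1.** Statement (i) implies (ii) and (iii), with the stated limits.

If $E_n=0$, then $D_n=0$ by Lemma 2.1. For $z\in\Omega$, the same lemma gives

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\gamma_n(2D_n-\gamma_nE_n)\le\|y_n-z\|^2-(2-\bar\rho)\underline\gamma D_n.$$

Since $F$ is weakly lower semicontinuous, Lemma 2.3 applies with $S=\Omega$. For (iii), apply it with $S=\operatorname{Fix}T$ and $\delta_n=\|y_n-Ty_n\|^2$, using demiclosedness.

Now assume $\sum_it_i<\infty$. We construct one example that violates both (ii) and (iii). Its spiral geometry is borrowed from Hundal [20].

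**Claim 2.** In $\ell^2$ there are points $z_0,z_1,\dots$ of the unit ball and half-spaces $L_k=\{x:\langle d_k,x\rangle\le0\}$, $k\ge1$, with $\|d_k\|=1$, such that

- $z_l\in L_k$ for all $l\ge k$, and $P_{L_k}$ maps the segment $[z_{k-1},z_k]$ to $z_k$;
- infinitely many of the $z_k$ have mutual distances greater than $1/2$.

Let $e_1,e_2,\dots$ be the standard basis. Divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^{j+2}$ equal arcs, and list all division points in order as $v_0=e_1,v_1,v_2,\dots$. Let $\theta_k$ be the angle between $v_{k-1}$ and $v_k$. Put $r_k=\prod_{i\le k}\cos\theta_i$ and $z_k=r_kv_k$. Then

$$r_k\ge1-\tfrac12\sum_i\theta_i^2=1-\pi^2/32>2/3.$$

The $v_k$ include all the $e_j$, so the second property holds.

For $k\ge1$, write $v_k=\cos\varphi\,e_j+\sin\varphi\,e_{j+1}$ with $\varphi\in(0,\pi/2]$, and put $d_k=\sin\varphi\,e_j-\cos\varphi\,e_{j+1}$. Then $\langle d_k,v_k\rangle=0$, $\langle d_k,v_l\rangle\le0$ for $l>k$, and $z_{k-1}=z_k+r_{k-1}\sin\theta_k\,d_k$. This gives the first property.

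**Claim 3.** There are $\lambda_k>0$ with $\sum_k\lambda_k\le1$ such that the iteration for $T=I-\sum_k\lambda_k(I-P_{L_k})$, started at $z_0$, does not converge strongly.

For a bounded history $X=(x_0,x_{-1},\dots)$, define

$$\|X\|_*=\sum_{i\ge0}t_i\|x_{-i}\|,\qquad\mathcal S_TX=\Big(T\Big(\sum_ip_ix_{-i}\Big),x_0,x_{-1},\dots\Big).$$

We have $t_0=1$ and $p_i+t_{i+1}=t_i$. Hence $\mathcal S_T$ is nonexpansive for the seminorm $\|\cdot\|_*$ whenever $T$ is nonexpansive.

Let $Z_k$ be the constant history $z_k$, and let $T_k=I-\sum_{i\le k}\lambda_i(I-P_{L_i})$. The segment $[z_{k-1},z_k]$ lies in $L_i$ for $i<k$. On this segment, therefore, $T_kx=z_k+(1-\lambda_k)(x-z_k)$. The iterates of $T_k$ from the history $Z_{k-1}$ are thus $z_k+\sigma_n(z_{k-1}-z_k)$, where

$$0\le\sigma_n\le1,\qquad\sigma_{n+1}=(1-\lambda_k)\sum_ip_i\sigma_{n-i}.$$

Taking upper limits gives $\sigma_n\to0$. Since $\sum_it_i<\infty$, dominated convergence gives $\|\mathcal S_{T_k}^nZ_{k-1}-Z_k\|_*\to0$.

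Put $\lambda_1=1/2$. Given $\lambda_1,\dots,\lambda_k$, choose $n_k\ge1$ with $\|\mathcal S_{T_k}^{n_k}Z_{k-1}-Z_k\|_*\le2^{-k-4}$, and put $\lambda_{k+1}=\min\{\lambda_k/2,\,2^{-k-5}/n_k\}$.

The mappings $T$ and $T_k$ are convex combinations of projections and the identity. They are therefore firmly nonexpansive, and they fix $0$. On the unit ball they differ by at most $2\lambda_{k+1}$. Consequently,

$$\|\mathcal S_T^{n_k}Z_{k-1}-Z_k\|_*\le2n_k\lambda_{k+1}+2^{-k-4}\le2^{-k-3}.$$

Nonexpansiveness of $\mathcal S_T$ now gives $\|\mathcal S_T^{n_1+\dots+n_k}Z_0-Z_k\|_*\le1/8$ for all $k$. In particular, $\|x_{n_1+\dots+n_k}-z_k\|\le1/8$. By Claim 2, $\{x_n\}$ is not Cauchy. So (iii) fails.

Finally, take $m=1$, $C=\ell^2$, $B_1=0$, $b=0$, and

$$A_1x=\big(\sqrt{\lambda_k}\,\langle d_k,x\rangle\big)_k,\qquad Q_1=\{u\in\ell^2:u_k\le0\text{ for all }k\}.$$

Then $0\in\Omega$ and $T=I-\nabla F$. Since $\|A_1\|\le1$, we have $E_n\le D_n$, so $\gamma_n=1$ is admissible. Thus (ii) fails too. □

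To obtain rates, we mix exponential averages on many time scales.

---

**Algorithm 2**

**Step 1.** Choose $1=\eta_0>\eta_1>\cdots$ with $\eta_j\to0$ and $\eta_{j+1}\ge\eta_j/4$. Choose $c_j>0$ with $\sum_{j\ge0}c_j=1$. Choose $x_0$, and set $\xi^j_0=x_0$ for all $j$ and $n:=0$.

**Step 2.** Compute

$$y_n=\sum_jc_j\xi_n^j,\qquad x_{n+1}=Ty_n,\qquad\xi^j_{n+1}=(1-\eta_j)\xi^j_n+\eta_jx_{n+1}.$$

**Step 3.** Set $n\leftarrow n+1$ and return to Step 2.

---

This is (1.3) with $t_n=\sum_jc_j(1-\eta_j)^n$. Its mean delay is infinite exactly when $\sum_jc_j/\eta_j=\infty$. Define

$$\bar c_J=\sum_{j\ge J}c_j,\qquad H_J=\sum_j\frac{c_j}{\max\{\eta_j,\eta_J\}},\qquad N_J=7\sum_{j=1}^J\frac{H_j}{\bar c_j}.$$

**Theorem 3.2.** *Let $T$ be a nonexpansive self-mapping of a normed space with $\operatorname{Fix}T\neq\emptyset$, and let $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$. Then Algorithm 2 satisfies*

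$$\|y_n-Ty_n\|\le4R\,\eta_JH_J\qquad\text{for all }J\ge0\text{ and }n\ge N_J.\tag{3.1}$$

*If the space is a Hilbert space and $\sum_jc_j/\eta_j=\infty$, then $x_n\to P_{\operatorname{Fix}T}x_0$.*

*Proof.* It suffices to prove (3.1) with $R=\|x_0-z\|$ for an arbitrary fixed point $z$. All the points $x_n,y_n,\xi_n^j$ lie within $R$ of $z$. As in the analysis of Halpern's iteration in [26], we estimate consecutive differences. Put

$$v_n^j=\|\xi^j_{n+1}-\xi^j_n\|=\eta_j\|x_{n+1}-\xi_n^j\|\le2R\eta_j,\qquad V_n=\sup_jv_n^j.\tag{3.2}$$

We have $\|x_{n+2}-x_{n+1}\|\le\|y_{n+1}-y_n\|\le\sum_ic_iv_n^i$ and

$$x_{n+2}-\xi^j_{n+1}=(x_{n+2}-x_{n+1})+(1-\eta_j)(x_{n+1}-\xi^j_n).$$

Therefore

$$v^j_{n+1}\le(1-\eta_j)v_n^j+\eta_j\sum_ic_iv_n^i.\tag{3.3}$$

In particular, $V_n$ is nonincreasing.

**Claim 1.** Let $J\ge1$ and $\varepsilon=\bar c_J/(2H_J)$. Then $V_{n+k}\le2R\eta_J+2e^{-\varepsilon k}V_n$ for all $n,k\ge0$.

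Since $H_J\ge\bar c_J/\eta_J$, we have $\varepsilon\le\eta_J/2$. Put $\beta_j=\eta_j/(\eta_j-\varepsilon)$ for $j<J$, and $\beta_j=0$ for $j\ge J$. For $j<J$ we have $1\le\beta_j\le1+2\varepsilon/\eta_j\le2$. Hence

$$\sum_jc_j\beta_j\le1-\bar c_J+2\varepsilon H_J=1.$$

We show by induction on $k$ that $v^j_{n+k}\le2R\eta_J+\beta_j(1-\varepsilon)^kV_n$. For $j\ge J$ this follows from (3.2). For $j<J$ it is clear when $k=0$. The inductive step follows from (3.3) and the identity $(1-\eta_j)\beta_j+\eta_j=(1-\varepsilon)\beta_j$. This proves the claim.

**Claim 2.** $V_n\le4R\eta_J$ for $n\ge N_J$.

The case $J=0$ follows from (3.2). For $J\ge1$, take $k=\lceil6H_J/\bar c_J\rceil\le7H_J/\bar c_J$ in Claim 1. This gives $V_{n+k}\le2R\eta_J+V_n/8$. Since $\eta_{J-1}\le4\eta_J$, the claim follows by induction on $J$.

For $n\ge N_J$ we conclude that

$$\|y_n-x_{n+1}\|\le\sum_j\frac{c_jv_n^j}{\eta_j}\le\sum_jc_j\min\Big\{2R,\frac{4R\eta_J}{\eta_j}\Big\}\le4R\eta_JH_J.$$

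By dominated convergence, $\eta_JH_J\to0$. In a Hilbert space, every weak cluster point of $\{y_n\}$ is therefore a fixed point. Lemma 2.3 with $\delta_n=0$ completes the proof. □

We can now determine all attainable rates. For real $\nu\ne0$, let $T_\nu x=x/(1-i\nu)$ on $\mathbb C=\mathbb R^2$. These firmly nonexpansive mappings are Douglas–Rachford operators of pairs of lines in the plane.

**Theorem 3.3.** *For a positive nonincreasing sequence $\{a_n\}_{n\ge1}$, the following statements are equivalent.*

(i) *$\displaystyle\sum_{n\ge1}\frac1{n^2a_n}<\infty$.*

(ii) *There are a constant $\Gamma$ and parameters of Algorithm 2 with infinite mean delay such that*

$$\|y_n-Ty_n\|\le\Gamma a_n\operatorname{dist}(x_0,\operatorname{Fix}T),\qquad n\ge1,\tag{3.4}$$

*for every $x_0$ and every nonexpansive self-mapping $T$ of a normed space with $\operatorname{Fix}T\ne\emptyset$.*

(iii) *There are a constant $\Gamma$ and real numbers $\Delta_0,\Delta_1,\dots$ such that scheme (1.2) satisfies (3.4) for $x_0=1$ and every $T_\nu$.*

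*If (iii) holds with only finitely many nonzero $\Delta_i$, then $\inf_n\sqrt n\,a_n>0$.*

*Proof.* **Claim 1.** Statement (i) implies (ii).

Replacing $a_n$ by $\min\{a_n,n^{-1/2}\}$, we may assume that $a_n\to0$. Let $n_k=\min\{n:a_n\le2^{-k}\}$. By Lemma 2.4, there is $k_0$ such that the numbers $g_l=63\cdot2^l/n_{l+k_0}$, $l\ge1$, have sum at most $1/7$. For $k\ge1$, put

$$\kappa_k=\theta\sum_{l\ge1}(3/4)^{|k-l|}g_l,\qquad S_k=\sum_{l\ge k}\kappa_l,$$

where $\theta\ge1$ is chosen so that $S_1=1$. Then $\kappa_k\ge g_k$ and $3/4\le\kappa_{k+1}/\kappa_k\le4/3$. Define

$$\eta_k=2^{-k}S_k,\qquad c_k=2^{-k}\kappa_k/S_k\quad(k\ge1),\qquad\eta_0=1,\qquad c_0=1-\sum_{k\ge1}c_k.$$

These parameters are allowed in Algorithm 2, because $c_k<2^{-k}$ and $3/8\le\eta_{k+1}/\eta_k\le1/2$. The mean delay is infinite, because for every $J\ge1$,

$$\sum_{k\ge J}\frac{c_k}{\eta_k}=\sum_{k\ge J}\frac{\kappa_k}{S_k^2}\ge\frac1{S_J}\ge1.$$

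Next, $\kappa_k/S_k^2\le1/S_{k+1}-1/S_k$ and $\bar c_J\le2^{1-J}$. Hence $H_J\le3/S_J$, and so

$$\eta_JH_J\le3\cdot2^{-J},\qquad N_J\le21\sum_{j=1}^J\frac{2^j}{\kappa_j}\le\frac{63\cdot2^J}{\kappa_J}\le n_{J+k_0}.$$

Given $n$, let $J\ge0$ be least with $n<n_{J+k_0+1}$. Then $n\ge N_J$ and $a_n>2^{-J-k_0-1}$. Theorem 3.2 gives (3.4) with $\Gamma=24\cdot2^{k_0}$.

Clearly (ii) implies (iii). From now on assume (iii), and absorb $\Gamma$ into $a_n$. The argument below is a quantitative form of Bode's relation between gain and phase [4].

**Claim 2.** The power series $w=(1-z)(1-z\sum_i\Delta_iz^i)$ converges in the unit disc and has positive real part there.

Put $\lambda=(1-i\nu)^{-1}$ and $Y=\sum_ny_nz^n$. As an identity of formal series, (1.2) reads

$$Y-\frac1{1-z}=(1-w)\Big(\lambda Y-\frac1{1-z}\Big).$$

The residuals are the coefficients of $(1-\lambda)Y$. Solving for $Y$, we obtain

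$$W_\nu:=\frac{w}{(1-z)(w-i\nu)}=\sum_{n\ge0}q_nz^n,\qquad|q_n|\le\frac{a_n}{|\nu|}\quad(n\ge1).\tag{3.5}$$

Thus $w/(w-i\nu)$ is holomorphic in the disc for every real $\nu\ne0$. So $w$ is meromorphic there and omits all these values $i\nu$. By the open mapping theorem it also omits $0$ and $\infty$. Since $w=1$ at $z=0$, the claim follows.

Substitute $z=e^{-s}$, and regard $w$ and $W_\nu$ as functions of $s$. By Lemma 2.5(ii),

$$h(s):=\frac{w(s)}s=\int\frac{d\mu(r)}{s^2+r^2}.$$

For $\omega>0$, define

$$\phi(\omega)=-\frac{\omega h'(\omega)}{2h(\omega)}=\frac{\omega^2}{h(\omega)}\int\frac{d\mu(r)}{(\omega^2+r^2)^2}\in(0,1].$$

Subtracting the integrals for $h(\omega/2)$ and $h(\omega)$ gives

$$h(\omega/2)\ge\big(1+\tfrac34\phi(\omega)\big)h(\omega).\tag{3.6}$$

**Claim 3.** There is an absolute constant $\Gamma_1$ with the following property. For $\nu>0$, an integer $N\ge1$, $0<\sigma\le1/N$, $\tau\in\mathbb R$ and $s_1=1/N+i\tau$,

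$$|W_\nu(\sigma+i\tau)|\le\frac{\Gamma_1}{|1-e^{-s_1}|}\Big(1+\frac\nu{\operatorname{Re}w(s_1)}\Big)+\frac{a_N}{\nu\sigma}.\tag{3.7}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[0,1]$. Split the series (3.5) with the weights $\chi(n/N)$ and $1-\chi(n/N)$. The second part is at most $a_N/(\nu\sigma)$ in modulus.

For the first part, write $\chi(t)e^{(1-N\sigma)t}=\int\psi(\zeta)e^{-i\zeta t}d\zeta$. Since $0\le1-N\sigma\le1$, the function $|\psi(\zeta)|$ is at most an absolute constant times $(1+|\zeta|)^{-6}$. The first part equals $\int\psi(\zeta)W_\nu(s_1+i\zeta/N)\,d\zeta$. Moreover,

$$|W_\nu(s)|\le\frac1{|1-e^{-s}|}\Big(1+\frac\nu{\operatorname{Re}w(s)}\Big).$$

Both $1-e^{-s}$ and $w$ have positive real part. By Lemma 2.5(i), the right side at $s_1+i\zeta/N$ is at most $(1+|\zeta|)^4$ times its value at $s_1$. This proves (3.7).

**Claim 4.** There are absolute constants $\phi_0,\varepsilon_0>0$ with the following property. If $0<\omega\le1/2$ and $\phi(\omega)\le\phi_0$, then

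$$a_N\ge\varepsilon_0w(\omega)\quad\text{for some integer }N\ge\frac{\varepsilon_0}{\omega\phi(\omega)}.\tag{3.8}$$

Write $\phi=\phi(\omega)$ and $f(s)=w(\omega s)/w(\omega)$. Then $f(s)=\int\frac s{s^2+r^2}d\tilde\mu(r)$, where

$$\int\frac{d\tilde\mu}{1+r^2}=1,\qquad\int\frac{d\tilde\mu}{(1+r^2)^2}=\phi.$$

Let $s=\phi+i\tau$ with $\tau\in[1,2]$. We have $\operatorname{Re}f(s)\le\int\phi\,|s-ir|^{-2}d\tilde\mu$. The integral of $\phi|s-ir|^{-2}$ over $\tau\in[1,2]$ is at most $\pi$ for $r\le4$, and at most $5\phi/(1+r^2)$ for $r>4$. Since $\tilde\mu([0,4])\le289\phi$,

$$\int_1^2\operatorname{Re}f(s)\,d\tau\le(289\pi+5)\phi.$$

Also,

$$\frac{f(s)}s-1=(1-s^2)\int\frac{1+r^2}{s^2+r^2}\,\frac{d\tilde\mu}{(1+r^2)^2}.$$

Here $|1-s^2|\le6$. Since $|s+ir|\ge1+r$,

$$\frac{1+r^2}{|s^2+r^2|}\le1+\frac3{|s-ir|}\le1+\frac3{\sqrt{\phi|\tau-r|}}.$$

Hence $\int_1^2|f(s)/s-1|\,d\tau\le60\sqrt\phi$.

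By Markov's inequality, there are an absolute constant $\Gamma_2$ and some $\tau\in[1,2]$ such that

$$\operatorname{Re}f(s)\le\Gamma_2\phi,\qquad|f(s)/s-1|\le\Gamma_2\sqrt\phi.$$

For small $\phi_0$ this forces $1/2\le\operatorname{Im}f(s)\le3$. Put $\nu=w(\omega)\operatorname{Im}f(s)$ and $\sigma=\omega\phi$. Then

$$|w(\omega s)|\ge\frac{w(\omega)}2,\qquad|w(\omega s)-i\nu|\le\Gamma_2\phi\,w(\omega),\qquad|1-e^{-\omega s}|\le3\omega.$$

Thus $|W_\nu(\omega s)|\ge1/(6\Gamma_2\sigma)$.

Let $N$ be an integer in $[1/\omega,1/\sigma]$, and let $s_1=1/N+i\omega\tau$. Then $|1-e^{-s_1}|\ge\sin(\omega\tau)\ge\omega/2$. Lemma 2.5(i) gives $\operatorname{Re}w(s_1)\ge w(\omega)/(9N\omega)$. So (3.7) yields

$$\frac1{6\Gamma_2\sigma}\le56\,\Gamma_1N+\frac{2a_N}{w(\omega)\sigma}.$$

Put $\varepsilon_1=\min\{1/2,(1344\,\Gamma_1\Gamma_2)^{-1}\}$, require $\phi_0\le\varepsilon_1$, and take $N=\lceil\varepsilon_1/\sigma\rceil$. Then $1/\omega\le N\le2\varepsilon_1/\sigma\le1/\sigma$, and we obtain $a_N\ge w(\omega)/(24\Gamma_2)$. This proves (3.8).

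**Claim 5.** Statement (i) holds.

We may assume that $a_n\to0$, since otherwise (i) is trivial. Then (3.5) gives $w(\omega)\to0$ as $\omega\downarrow0$. For $j\ge1$, put

$$\omega_j=2^{-j},\qquad w_j=w(\omega_j),\qquad h_j=h(\omega_j),\qquad\phi_j=\phi(\omega_j).$$

For large $k$, let $j=j(k)$ be the least index with $w_j\le2^{-k}$. By (3.6), $w_j\ge w_{j-1}/2$, so $2^{-k-1}<w_j\le2^{-k}$. In particular, the indices $j(k)$ are distinct.

We show that (3.8) holds at $\omega=\omega_j$ for all large $k$, possibly with a smaller absolute constant $\varepsilon_0$. By Claim 4, only the case $\phi_j>\phi_0$ remains. Fix an integer $m_0\ge1$ with $4\Gamma_12^{-m_0}\le1/5$. Apply (3.7) with $\nu=w_j$, $\sigma=\omega_j$, $\tau=0$ and $N=2^{j-m_0}$. The minimality of $j$ gives $w(1/N)\ge w_j$, so

$$\frac1{\sqrt2\,\omega_j}\le4\Gamma_1N+\frac{a_N}{w_j\omega_j}.$$

Thus $a_N\ge w_j/2$, while $N\ge2^{-m_0}\phi_0/(\omega_j\phi_j)$. This is (3.8).

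Now let $n_k=\min\{n:a_n\le\varepsilon_02^{-k-1}\}$. By (3.8), $n_k>\varepsilon_0/(\omega_j\phi_j)$ for $j=j(k)$. Using (3.6), we get

$$\frac{2^k}{n_k}\le\frac{\phi_j}{\varepsilon_0h_j}\le\frac7{3\varepsilon_0}\Big(\frac1{h_j}-\frac1{h_{j+1}}\Big).$$

The $j(k)$ are distinct and $h_j$ is increasing, so $\sum_k2^k/n_k<\infty$. Lemma 2.4 gives (i).

**Claim 6.** Finite depth forces $\inf_n\sqrt n\,a_n>0$.

In this case $w$ is entire in $s$ and vanishes at $s=0$. So $h$ is analytic at $0$, and $h(0)\ge h(1)>0$. Consequently $\phi(\omega)=O(\omega)$, and $w(\omega)\ge h(1)\omega$ for $\omega\le1$. By Claim 4 and the monotonicity of $a_n$, there is $\varepsilon>0$ such that $a_n\ge\varepsilon\omega$ whenever $\omega$ is small and $n\le\varepsilon/\omega^2$. Take $\omega=\sqrt{\varepsilon/n}$ for large $n$. □

**Remark.** The lower bound covers every rule of the form $y_n=x_0-\sum_{j=1}^nk_j(y_{n-j}-Ty_{n-j})$ with fixed real $k_j$, including relaxed and optimistic iterations. Such a rule is (1.2) with $w=(1+\sum_jk_jz^j)^{-1}$.

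Finally, we return to the MSFP and combine Algorithm 2 with the primal–dual step of Chambolle and Pock [8]. Each iteration uses one application each of $M$, $M^*$ and $P_K$.

---

**Algorithm 3**

**Step 1.** Choose $0<\gamma<1/\|M\|$, a delay law $p$ and $x_0\in\mathscr H$. Set $u_0=0$ and $n:=0$.

**Step 2.** Compute

$$\begin{cases}(y_n,v_n)=\sum_{i<n}p_i(x_{n-i},u_{n-i})+t_n(x_0,u_0),\\ x_{n+1}=y_n-\gamma M^*v_n,\\ u_{n+1}=\gamma(I-P_K)\big(v_n/\gamma+M(2x_{n+1}-y_n)\big).\end{cases}$$

**Step 3.** Set $n\leftarrow n+1$ and return to Step 2.

---

**Theorem 3.4.** *Let $\{a_n\}$ be positive and nonincreasing with $\sum_n1/(n^2a_n)<\infty$. Take $p$ and $\Gamma$ from Theorem 3.3(ii). Under (A.1)–(A.3), Algorithm 3 satisfies $x_n\to P_\Omega x_0$ and*

$$\operatorname{dist}(Mx_{n+1},K)\le\frac{\Gamma a_n}\gamma\operatorname{dist}(x_0,\Omega),\qquad n\ge1.$$

*Proof.* Let $T(y,v)=(x,u)$ be the mapping defined by the last two lines of Step 2. Following He and Yuan [19], we use the equivalent Hilbert norm

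$$|(x,u)|^2=\|x\|^2+\|u\|^2-2\gamma\langle Mx,u\rangle,$$

which is induced by the operator $\mathcal M(x,u)=(x-\gamma M^*u,\,u-\gamma Mx)$.

Put $k=P_K(v/\gamma+M(2x-y))$. Then $u$ is normal to $K$ at $k$, and direct substitution gives

$$\mathcal M(y-x,\,v-u)=\gamma\,(M^*u,\ k-Mx).\tag{3.9}$$

The right side is monotone in $(x,u)$, being the sum of a skew linear operator and the inverse of a normal cone operator. Hence $T$ is firmly nonexpansive for $|\cdot|$.

We have $\Omega\times\{0\}\subset\operatorname{Fix}T\subset\Omega\times\ker M^*$. When $M^*u=0$,

$$|(x_0,0)-(x,u)|^2=\|x_0-x\|^2+\|u\|^2.$$

Therefore the projection of $(x_0,0)$ onto $\operatorname{Fix}T$ is $(P_\Omega x_0,0)$, at distance $\operatorname{dist}(x_0,\Omega)$. Finally, (3.9) and $\gamma\|M\|<1$ give

$$\gamma\operatorname{dist}(Mx,K)\le\|(v-u)-\gamma M(y-x)\|\le|(y,v)-T(y,v)|.$$

Theorems 3.2 and 3.3 complete the proof. □

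## 4. Examples

We give three explicit choices of coefficients. The statements follow from Section 3; we report no numerical experiments.

**Example 4.1.** Take $\Delta_i=-1/(i+2)$, so that $t_n=1/(n+1)$. By Theorem 3.1, the iteration

$$y_n=x_n-\sum_{i=0}^{n-1}\frac{x_{n-i}-x_{n-i-1}}{i+2},\qquad x_{n+1}=y_n-\frac{D_n}{E_n}\nabla F(y_n),$$

with $x_{n+1}=y_n$ when $E_n=0$, converges strongly to $P_\Omega x_0$. It needs no operator norm, cut-off or viscosity term.

**Example 4.2.** Take $\eta_j=2^{-j}$ and $c_j=2^{-j-1}/((j+1)\ln2)$. The mean delay is infinite, $H_J=O(\log J)$, and $2^J\le N_J=O(2^JJ\log J)$. Theorem 3.2 gives

$$\|y_n-Ty_n\|=O\Big(R\,\frac{\log n\,(\log\log n)^2}n\Big).$$

With this law, Algorithm 3 converges strongly, and $F(x_n)=O(\log^2n\,(\log\log n)^4/n^2)$. By Theorem 3.3, no constant coefficients guarantee the residual rate $\log n\,\log\log n/n$.

**Example 4.3.** Take $\eta_j=2^{-j}$ and $c_j$ proportional to $2^{-j}(j+1)^{-2}$. Then $H_J$ is bounded and the residual is $O(R\log^2n/n)$. The mean delay is finite, so strong convergence can fail. The weights $t_n$ on $x_0$ are now summable, which shows that the acceleration does not come from Halpern-type anchoring at $x_0$.

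## 5. Concluding Remarks

For constant coefficients, infinite depth gives multi-step inertia two abilities. Averaging schemes are guaranteed to converge strongly exactly when their coefficients are not summable. This is the counterpart of the condition $\sum_n\alpha_n=\infty$ on the anchoring weights in Halpern's iteration. The attainable residual rates are exactly those with $\sum_n1/(n^2a_n)<\infty$, and asking for strong convergence in addition does not change this class.

Two further properties follow from the proof of Theorem 3.2. First, merging all averages with $j\ge J$ into one of rate $\eta_J$ and weight $\bar c_J$ preserves (3.1) up to level $J$. So $O(\log N)$ stored vectors give the rates of Examples 4.2 and 4.3 up to iteration $N$, although the strong convergence guarantee is lost. Second, suppose that the iterates stay in a set of diameter $2R$ and that $T$ is replaced by another nonexpansive mapping at an unknown time $n_0$. Then (3.1) holds for the new mapping once $n-n_0\ge N_J$, with no restart.

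Our results have limits. We prove no acceleration for the self-adaptive step in Algorithm 1. We do not know whether infinite mean delay is necessary for strong convergence when only that step is allowed. A strong convergence criterion for arbitrary signed coefficients also remains open.
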